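# Principal Counterfactual Fairness One Attribute at a Time: For Which Outcomes Does It Add Up?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal counterfactual fairness forbids a change of protected attribute from altering a person's decision unless it also alters their outcome. People have several protected attributes, and these are often examined separately. We ask when the violation from changing all attributes together is at most the sum of the violations from changing one at a time. For ordinary counterfactual fairness this always holds. For the principal version, we prove that it holds for every decision rule and comparison design exactly when every level set of the outcome is *lopsided* in the sense of Lawrence. This covers all monotone binary outcomes, but excludes some additive grades with only three levels. The proof rests on an inequality for Hilbert functions of subsets of the cube, which also gives a correction term for arbitrary outcomes. For monotone binary outcomes we further prove a Talagrand-type inequality, showing that unfairness cannot be spread arbitrarily thinly over many attributes.

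## 1 INTRODUCTION

Counterfactual fairness requires that a decision stay fixed when a protected attribute is changed (Kusner et al., 2017). The paper *Rethinking Counterfactual Fairness: On Which Individuals to Enforce, and How?* (henceforth RCF) imposes this only on people whose outcome is unaffected by the change. It calls the resulting notion principal counterfactual fairness (PCF), and studies it for one attribute.

With several attributes, the set of protected people depends on which attributes are changed. Suppose that each of two disabilities lowers an athlete's performance by one grade, and that a selector rejects exactly the athletes with the first. Every single change moves the grade, so the selector satisfies PCF for each disability. Yet exchanging one disability for the other preserves the grade and reverses the decision. This raises our question: *for which outcomes does fairness in each attribute control fairness at their intersection?*

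Earlier work falls into two branches. The first compares marginal and intersectional versions of statistical fairness (Kearns et al., 2018; Molina and Loiseau, 2022), where principal strata play no role. The second studies expansion of monotone subsets of the cube (Ding and Mossel, 2014; Fei and Ferreira Pinto, 2025; Chang et al., 2025). It does not discuss fairness, but it yields partial answers, which Table 1 translates into our terms.

Table 1: Constants $K$ for which the joint violation is at most $K$ times the sum of the single violations. Here $\mu$ is the density of an outcome's level set.

| Source | Outcomes | Profiles compared | $K$ |
|---|---|---|---|
| Triangle inequality | constant | any design | 1 |
| Ding and Mossel (2014) | monotone binary | independent uniform bits | 32 |
| Fei and Ferreira Pinto (2025) | monotone binary | independent uniform bits | $1+\sqrt{1-\mu}\le2$ |
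| Theorem 1 | exactly the lopsided ones | any design | 1 (optimal) |

Lopsided sets, also called ample sets, arose in the study of the orthants met by a convex set (Lawrence, 1983). They have many characterizations (Bandelt et al., 2006) and were recently extended to general Cartesian products (Chepoi and Maat, 2026). To our knowledge, the characterization below is new.

Our contributions are as follows.

- We determine exactly which outcomes make PCF violations add up, for any finite sets of attribute values, outcomes and decisions (Theorem 1).
- For all other outcomes we give a correction that does not depend on the decision rule (Theorem 2).
- We show that data can then certify a single-attribute violation even when RCF's test passes for every single-attribute comparison (Section 4.1).
- We extend the Talagrand and Kahn–Kalai–Linial theorems to PCF with monotone binary outcomes, with a logarithmic modification that is necessary (Theorem 3).

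## 2 PRELIMINARIES

There are $n$ protected attributes with finite ranges $\Omega_1,\dots,\Omega_n$. A *profile* is a point $a\in\prod_i\Omega_i$. An individual has potential outcomes $Y(a)$ and potential decisions $D(a)$. Both take values in finite sets, and at least two decisions are available. A population is a distribution over individuals. Everything may be read conditionally on covariates.

For one individual, define the conflict indicator
$$C(a,b)=\mathbb I\{Y(a)=Y(b),\ D(a)\ne D(b)\}.$$

**Definition 1** (Principal counterfactual fairness; RCF, Definition 7). *A rule satisfies PCF if $C(a,b)=0$ almost surely for all profiles $a,b$.*

To measure violations, we specify which profiles are compared.

**Definition 2** (Design). *A design is a random pair of profiles $(A,B)$, independent of the individual, whose law is unchanged when any one $A_i$ is exchanged with $B_i$.*

One example is a pair of independent draws from a product distribution. Another, for binary attributes, is a uniform profile paired with its complete reversal. The same exchangeability defines knockoffs (Candès et al., 2018), and it allows correlated attributes.

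**Definition 3** (Joint and single violations). *Let $A^i$ be $A$ with its $i$th entry replaced by $B_i$. For one individual, set*
$$u=\mathbb E\,C(A,B),\qquad u_i=\mathbb E\,C(A,A^i).$$
*Their population averages are $U$ and $U_i$.*

RCF's conditional fairness metric, applied to the joint comparison, is $1-U/\mathbb P(Y(A)=Y(B))$.

If $Y$ is constant, PCF is ordinary counterfactual fairness and $u\le\sum_iu_i$. To see this, walk from $A$ to $B$ one coordinate at a time, noting that step $i$ has the law of $(A,A^i)$. For general $Y$ the argument fails, because the walk may leave the level set and change the decision outside it.

## 3 INTERSECTIONAL PRINCIPAL COUNTERFACTUAL FAIRNESS

Two profiles span a *box* $[a,b]=\prod_i\{a_i,b_i\}$. If they differ in $m$ attributes, we identify the box with $\{-1,1\}^m$. The *antipode* $-x$ reverses all $m$ attributes.

**Definition 4** (Lopsided outcome, after Lawrence, 1983). *A mirror of $Y$ consists of a box $F$ and a value $y$ such that $S=\{x\in F:Y(x)=y\}$ satisfies $S=-S$ and $\emptyset\ne S\ne F$. The outcome $Y$ is lopsided if it has no mirror. A set is lopsided if its indicator is.*

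**Theorem 1.** *For an outcome function $Y$, the following are equivalent.*

1. *$u\le\sum_iu_i$ for every decision function and every design.*
2. *$Y$ is lopsided.*

*In particular, $U\le\sum_iU_i$ whenever almost every individual has a lopsided outcome.*

The following examples show the reach of the condition.

**Monotone binary outcomes are lopsided.** Call a binary $Y$ *monotone* if it is nondecreasing for some total orders on the $\Omega_i$. The orders may differ between individuals. A nonempty increasing subset of a box contains the top vertex. If it is symmetric, it also contains the bottom vertex and hence the whole box. This covers every threshold model $Y(a)=\mathbb I\{\sum_ig_i(a_i)>\xi\}$ with individual-specific $g_i$ and $\xi$.

**Monotonicity is not necessary.** On $\{-1,1\}^3$, let $Y=a_2$ if $a_1=1$ and $Y=a_3$ otherwise. The first attribute can raise or lower the outcome. However, $Y$ is monotone on each facet and differs at $(1,1,1)$ and its antipode, so it is lopsided.

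**Graded outcomes can go either way.** The athlete's additive grade has a mirror at its middle value. The weakest-link grade $Y=\min_ig_i(a_i)$ has none. Indeed, if $Y=y$ at two antipodes, then $Y\ge y$ throughout the box, so that level set is decreasing.

**Connected level sets are not enough.** For $n\ge3$, let $Y$ indicate the cycle of $2n$ sign vectors with at most one sign change. Let $D=\mathbb I\{Y=1,a_1=1\}$. There are $n$ conflicting antipodal pairs and two conflicting edges, so the reversal design gives $u=\frac n2\sum_iu_i$.

**The constant is optimal.** Take independent uniform profiles in $\{-1,1\}^n$, put $a^*=(-1,1,\dots,1)$, and let
$$Y(a)=\mathbb I\{a_1=1\text{ or }a=a^*\},\qquad D(a)=\mathbb I\{a=a^*\}.\tag{1}$$
Then $Y$ is monotone, $u=u_1=2^{-n}$, and all other $u_i$ vanish.

The same design, with $Y=\mathbb I_S$ and $D=\mathbb I_T$, gives a combinatorial consequence.

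**Corollary 1.** *If $S\subseteq\{-1,1\}^n$ is lopsided and $T\subseteq S$, then at least $2^{1-n}|T||S\setminus T|$ cube edges join $T$ to $S\setminus T$.*

For monotone $S$, Theorem 1.6 of Fei and Ferreira Pinto (2025) gives this bound divided by $1+\sqrt{1-|S|/2^n}$. Their theorem also controls variances of real-valued functions, which we do not address.

### 3.1 ARBITRARY OUTCOMES

For $Z\subseteq\{-1,1\}^m$, let $e(Z)$ count the cube edges with both ends in $Z$. The *Hilbert function* $H_Z(k)$ is the dimension of the space of functions on $Z$ given by real polynomials of degree at most $k$. It equals $|Z|$ for $k\ge m$. Define
$$\sigma(Z)=\sum_{k\ge0}\bigl(|Z|-H_Z(k)\bigr),\qquad \Delta(Z)=\sigma(Z)-e(Z).$$
Lemmas 1 and 2 show that $\Delta\ge0$, with equality on lopsided sets.

**Theorem 2.** *Let $m$ be the dimension of the random box $[A,B]$, and let $S_y$ be the level sets of $Y$ in it. For every outcome, decision function and design,*
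$$u\le\sum_iu_i+\mathbb E\Bigl[2^{1-m}\sum_y\Delta(S_y)\Bigr].$$

For binary outcomes, the correction is controlled by the frequency of effects that go against a chosen direction.

**Corollary 2.** *Let $Y\in\{0,1\}$ and order each $\Omega_i$ arbitrarily. Let $\delta_i$ be the probability that the lower of $A,A^i$ has outcome 1 and the higher has outcome 0. Then $u\le\sum_i(u_i+2\delta_i)$.*

## 4 AUDITING ONE ATTRIBUTE AT A TIME

### 4.1 EVALUATION FROM DATA

Under ignorability and overlap, the probabilities $P_a(y,d)=\mathbb P(Y(a)=y,D(a)=d)$ are identified. For binary decisions, the Fréchet bound shows that the population mean of $C(a,b)$ is at least
$$\ell(a,b)=\sum_{y,d}\bigl[P_a(y,d)+P_b(y,1-d)-1\bigr]_+.$$
For binary outcomes, RCF's Theorem 1 rejects exactly when $\ell(a,b)>0$. This is a violation of Pearl's (1995) instrumental inequality. Kwon and Roth (2024) develop related bounds for mediation. Our Theorem 1 transfers such evidence from joint comparisons to single ones.

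**Corollary 3.** *If almost every individual has a lopsided outcome, then $\sum_iU_i\ge\mathbb E\,\ell(A,B)$ for every design.*

For example, let $a\in\{0,1\}^3$ and write $|a|=\sum_ia_i$. Suppose that within group $a$ the outcome and decision are independent Bernoulli variables with means $3/4$ and $|a|/3$. Then $\ell=0$ for all adjacent profiles, so every single-attribute test passes. However, $\ell(000,111)=1/2$. Under lopsidedness, the reversal design certifies
$$U_1+U_2+U_3\ge1/8.$$

These data are compatible with lopsidedness, since each person's outcome could be constant. Without that hypothesis, no positive bound follows. Draw $t$ uniformly from $\{0,1,2,3\}$ and set $Y(a)=\mathbb I\{|a|\ne t\}$. Let $D(a)$ be 0 below level $t$, be 1 above it, and be Bernoulli with mean $t/3$ on it. This population produces the same data and has $U_1=U_2=U_3=0$.

### 4.2 WHICH ATTRIBUTE TO EXAMINE

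Theorem 1 guarantees an attribute with $u_i\ge u/n$. For monotone binary outcomes more is true. Put $\varphi(t)=t/\log(e/t)$ on $(0,1]$ and $\varphi(0)=0$, using natural logarithms.

**Theorem 3.** *Let $A,B$ be independent and uniform on $\{-1,1\}^n$, and let $Y$ be binary and monotone. For every decision function,*
$$\varphi(u)\le400\sum_i\varphi(u_i),\qquad\text{and hence}\qquad\max_iu_i\ge\frac{\varphi(u)\log n}{800\,n}.$$

When $Y$ is constant, Talagrand's (1994) inequality has $u$ in place of $\varphi(u)$. That form is false for PCF. Example (1) shows that the left side cannot be replaced by a function of larger order as $u\to0$. The order $(\log n)/n$ is that of Kahn, Kalai and Linial (1988). It is attained with constant $Y$ by the tribes function (O'Donnell, 2014).

## 5 CONCLUSION

Single-attribute PCF violations bound the joint violation, for all rules and designs, exactly when the outcome is lopsided. The coding of the outcome therefore matters. A pass/fail threshold on an additive score always has this property, while a three-level grade on the same score may not.

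Three limitations remain. The $U_i$ are only partially identified, so passing observational tests does not certify fairness. The necessity proof uses reversal designs, and we do not characterize the outcomes that work for independent designs alone. We also leave open whether Theorem 3 holds for all lopsided outcomes.

## A PROOFS

Lemmas 1 and 2 repackage known facts about lopsided sets (Lawrence, 1983), their Euler characteristic (Wiedemann, 1986), and monomial bases (Anstee et al., 2002; Moran and Rashtchian, 2016). We prove them for completeness. The new step is Lemma 3.

Write $x_J=\prod_{j\in J}x_j$. Form a *greedy basis* for the functions on $Z$ by scanning these monomials in order of nondecreasing degree and keeping each one that is independent on $Z$ of its predecessors.

Any polynomial basis for the functions on $Z$ has at least $|Z|-H_Z(k)$ members of degree above $k$. The greedy basis has exactly that many. Summing over $k$ shows that **$\sigma(Z)$ is the least possible sum of degrees of a basis**, and that the greedy basis attains it. Let $e_i(Z)$ count the edges of $Z$ in direction $i$.

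**Lemma 1.** *$\sigma(Z)\ge e(Z)$ for every $Z\subseteq\{-1,1\}^m$.*

**Proof.** The greedy monomials that omit $x_i$ are independent and are constant on each of $e_i(Z)$ disjoint edges. There are therefore at most $|Z|-e_i(Z)$ of them. So at least $e_i(Z)$ greedy monomials contain $x_i$. Sum over $i$. ∎

**Lemma 2.** *If $S\subseteq\{-1,1\}^m$ is lopsided, then $\sigma(S)=e(S)$.*

**Proof.** We may assume $S\ne\emptyset$.

*Step 1.* For a subcube $F$, let $\chi(F)=\sum_Q(-1)^{\dim Q}$, summed over the subcubes $Q\subseteq S\cap F$. We show by induction on $\dim F$ that $\chi(F)=1$ whenever $F$ meets $S$.

If $F\subseteq S$, then $\chi(F)=(2-1)^{\dim F}=1$. Otherwise lopsidedness gives $x\in S\cap F$ whose antipode in $F$ lies outside $S$. Every $Q\subseteq S\cap F$ omits that antipode, so it fixes some free coordinate $i$ of $F$ at $x_i$. For a nonempty set $I$ of free coordinates of $F$, let $F_I$ be the subcube that fixes them as in $x$. Each $F_I$ contains $x$. Inclusion–exclusion and induction give
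$$\chi(F)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\chi(F_I)=1.$$

*Step 2.* Suppose $S$ *shatters* $J$, meaning that it projects onto $\{-1,1\}^J$. We show that $S$ contains a subcube whose set of free coordinates is $J$.

Let $G$ range over the subcubes of $\{-1,1\}^J$, and put $\tilde G=G\times\{-1,1\}^{J^c}$. Every $\tilde G$ meets $S$, so Step 1 gives
$$1=\sum_G(-1)^{\dim G}\chi(\tilde G)=\sum_{Q\subseteq S}(-1)^{\dim Q}\sum_{G:\,\tilde G\supseteq Q}(-1)^{\dim G}.$$
If $Q$ fixes some $j\in J$, the inner sum vanishes, as one sees by switching whether $j$ is free in $G$. Hence some $Q\subseteq S$ leaves all of $J$ free. A face of $Q$ is the required subcube.

*Step 3.* If $x_J$ is greedy, then $S$ shatters $J$. Otherwise, for a missing pattern $s$, the polynomial $\prod_{j\in J}(x_j+s_j)$ would vanish on $S$ and express $x_J$ through lower degrees.

Fix $i$, and let $p=\sum c_Jx_J$ be a nonzero combination of greedy monomials containing $x_i$. Choose an inclusion-maximal $J$ with $c_J\ne0$. By Step 2, there is a subcube $Q\subseteq S$ with free set $J$. Then
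$$\sum_{x\in Q}x_Jp(x)=2^{|J|}c_J\ne0.$$
The left side is a signed sum of the differences of $p$ along the edges of $Q$ in direction $i$. So the linear map taking $p$ to its differences along the direction-$i$ edges of $S$ is injective. At most $e_i(S)$ greedy monomials therefore contain $x_i$. Sum over $i$ and use Lemma 1. ∎

**Lemma 3.** *For all disjoint $T,R\subseteq\{-1,1\}^m$,*
$$\sigma(T\cup R)\ge\sigma(T)+\sigma(R)+|T\cap(-R)|.$$

**Proof.** Let $V_k(Z)$ be the span of the evaluations at points of $Z$, viewed as functionals on polynomials of degree at most $k$. Its dimension is $H_Z(k)$, and $V_k(T\cup R)=V_k(T)+V_k(R)$. Thus
$$d_k(T,R):=H_T(k)+H_R(k)-H_{T\cup R}(k)=\dim\bigl(V_k(T)\cap V_k(R)\bigr).$$
Since $T$ and $R$ are disjoint,
$$\sigma(T\cup R)-\sigma(T)-\sigma(R)=\sum_{k=0}^md_k(T,R).$$
Put $P=T\cap(-R)$. Then $P\subseteq T$ and $-P\subseteq R$, so $d_k(T,R)\ge d_k(P,-P)$.

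Let $r_k$ be the dimension of the space of functions on $P$ spanned by monomials of degrees $k,k-2,\dots$, with $r_{-1}=0$. A polynomial vanishes on $P\cup(-P)$ exactly when its even and odd parts both vanish on $P$. Hence
$$H_{P\cup(-P)}(k)=r_k+r_{k-1}.$$
Also $H_{-P}(k)=H_P(k)\ge r_k$. Therefore $d_k(P,-P)\ge r_k-r_{k-1}$, and the sum over $0\le k\le m$ is at least $r_m$.

Finally, $P$ and $-P$ are disjoint, so $r_m+r_{m-1}=2|P|$. Both terms are at most $|P|$, which forces $r_m=|P|$. ∎

**Proof of Theorem 2.** Condition on the box $[A,B]$, a device familiar from van den Berg and Fiebig (1987). By Definition 2, $A$ is then uniform on the box and $B=-A$. Moreover, $A^i$ flips coordinate $i$ if it is free, and equals $A$ otherwise.

Partition $S_y$ into sets $T_1,\dots,T_q$ according to the decision. Let $N_y$ count the unordered antipodal pairs in $S_y$ whose ends lie in different parts. Let $E_y$ count the edges with the same property. Applying Lemma 3 repeatedly, removing one part at a time, gives $\sigma(S_y)\ge\sum_j\sigma(T_j)+N_y$. By Lemma 1,
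$$N_y\le e(S_y)+\Delta(S_y)-\sum_je(T_j)=E_y+\Delta(S_y).$$
The conditional mean of $C(A,B)$ is $2^{1-m}\sum_yN_y$. That of $\sum_iC(A,A^i)$ is $2^{1-m}\sum_yE_y$. Average over boxes. ∎

**Proof of Theorem 1.** If $Y$ is lopsided, so is each of its level sets in each box. Lemma 2 and Theorem 2 then give the inequality.

Conversely, let $(F,y)$ be a mirror with level set $S\subseteq F=\{-1,1\}^m$. Since $\emptyset\ne S\ne F$, some edge of $F$, say in direction $i$, has exactly one end in $S$. Take $A$ uniform on $F$ and $B=-A$. Let $D=1$ on $\{x\in S:x_i=1\}$ and $D=0$ elsewhere. Since $S=-S$,
$$u=2^{-m}|S|,\qquad u_i=2^{1-m}e_i(S)<u,\qquad u_j=0\quad(j\ne i).\qquad∎$$

**Proof of Corollary 2.** Orient a box by the chosen orders, and let $S$ be any subset of it. For $s\in S$, define
$$p_s(x)=\prod_{i:s_i=1}\frac{1+x_i}{2}=\mathbb I\{x\ge s\}.$$
These polynomials form a basis on $S$, since their evaluation matrix is triangular with unit diagonal. The degree of $p_s$ is the number of lower neighbors of $s$ in the box. Thus $\Delta(S)$ is at most the number of edges with upper end in $S$ and lower end outside it.

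Let $b$ count the edges with outcome 1 below and 0 above. We obtain $\Delta(S_0)\le b$, and reversing all orders gives $\Delta(S_1)\le b$. Since $\mathbb E[2^{1-m}b]=\sum_i\delta_i$, Theorem 2 finishes the proof. ∎

**Proof of Theorem 3.** We adapt the semigroup proof of Talagrand's inequality (Cordero-Erausquin and Ledoux, 2012). We also use Ding and Mossel's observation that upward edges cannot leave an increasing set. Assume $u>0$, and let $\mu$ be the uniform measure.

*Step 1: reduction to two sets.* One level set $S$ of $Y$ contributes at least $u/2$ to $u$. Color each decision independently with one of two colors. Two distinct decisions get different colors with probability $1/2$. So some coloring splits $S=T\sqcup R$ with $2\mu(T)\mu(R)\ge u/4$. After relabeling signs, $S$ is increasing.

Put $f=\mathbb I_T$ and $g=\mathbb I_R$. Let $\nabla_if(x)=f(x^{i\to1})-f(x^{i\to-1})$. Writing $p^-=\max(-p,0)$, set $h_i=(\nabla_if)^-$ and $k_i=(\nabla_ig)^-$. An upward edge leaving $T$ enters $R$, and vice versa. Hence $h_i$ and $k_i$ are indicators with
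$$\mathbb Eh_i+\mathbb Ek_i\le v_i:=2u_i\le1.$$

*Step 2: a covariance formula.* For $\rho\in[0,1]$, let $x$ be uniform and obtain $x'$ by flipping each bit independently with probability $(1-\rho)/2$. The form
$$\langle\phi,\psi\rangle_\rho=\mathbb E\,\phi(x)\psi(x')=\sum_J\rho^{|J|}\hat\phi(J)\hat\psi(J)$$
is positive semidefinite. Write $\|\cdot\|_\rho$ for its seminorm. Fourier expansion gives
$$\sum_i\int_0^1\langle\nabla_i\phi,\nabla_i\psi\rangle_\rho\,d\rho=4\operatorname{Cov}(\phi,\psi).\tag{2}$$
Set $c_i(\rho)=-\langle\nabla_if,\nabla_ig\rangle_\rho$. As $fg=0$,
$$u/2\le4\mu(T)\mu(R)=\sum_i\int_0^1c_i(\rho)\,d\rho.\tag{3}$$

*Step 3: two bounds on $c_i$.* For $p,q\in\{-1,0,1\}$ we have $-pq\le p^-+q^-$. Therefore
$$c_i(\rho)\le v_i.\tag{4}$$
We also have $-pq\le p^-q+pq^-+p^-q^-$, because $(p+p^-)(q+q^-)\ge0$. The small-set expansion theorem (O'Donnell, 2014, Chapter 9) states that $\|h\|_\rho^2\le(\mathbb Eh)^{2/(1+\rho)}$ for every indicator $h$. With $b_i=v_i^{2/(1+\rho)}$, Cauchy–Schwarz gives
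$$c_i(\rho)\le\sqrt{b_i}\bigl(\|\nabla_if\|_\rho+\|\nabla_ig\|_\rho\bigr)+b_i.\tag{5}$$

*Step 4: integration.* By (4), indices with $v_i=0$ may be dropped from the upper bound in (3). Put $L_i=\log(e/v_i)$ and $W=\sum_iv_i/L_i$. Then $W>0$ by (3). Suppose for contradiction that $W<w:=\varphi(u)/100$. In particular $W<1$.

Let $M=2\log(1/W)$. Where $(1-\rho)L_i\le M$, bound (4) contributes at most $MW$ in total. On the remaining region, use
$$b_i\le v_i^{1+(1-\rho)/2}\le2v_ie^{-(1-\rho)L_i/2}.$$
Integrating over that region and summing over $i$ gives
$$\beta:=\sum_i\int b_i\,d\rho\le4We^{-M/2}=4W^2.$$
By (2), $\sum_i\int_0^1\|\nabla_if\|_\rho^2\,d\rho=4\operatorname{Var}f\le1$, and likewise for $g$. So (3), (5) and Cauchy–Schwarz yield
$$u/2\le MW+2\sqrt\beta+\beta\le8W\log(e/W).$$

Put $L=\log(e/u)\ge1$, so that $w=u/(100L)$. Then $\log(e/w)=L+\log100+\log L\le6L$. Since $t\log(e/t)$ increases on $(0,1]$, we get $u\le96wL=0.96u$, a contradiction. Thus $\varphi(u)\le100W$. As $\varphi(2t)\le4\varphi(t)$ for $t\le1/2$, the first claim follows.

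For the second claim, let $\tau=\max_iu_i$. Then $\varphi(\tau)\ge\varphi(u)/(400n)$. If $\tau\le n^{-1/2}$, multiply by $\log(e/\tau)\ge\frac12\log n$. Otherwise $\tau>n^{-1/2}\ge(\log n)/n$, which is stronger than required. ∎
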